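\documentclass[a4paper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\CH}{CH}
\DeclareMathOperator{\DT}{DT}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cb}{\mathbf{c}}
\newcommand{\gb}{\mathbf{g}}
\newcommand{\pb}{\mathbf{p}}
\newcommand{\qb}{\mathbf{q}}
\newcommand{\rb}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\ub}{\mathbf{u}}
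\newcommand{\vb}{\mathbf{v}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Lb}{\mathbf{L}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\bet}{\boldsymbol{\eta}}
\newcommand{\bxi}{\boldsymbol{\xi}}

\begin{document}

\title{Locality Regularized Solution Paths: Worst-Case Complexity and a Sharp Shape Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Locality regularized reconstruction approximates a vector $\y\in\R^d$ by a convex combination of nearby columns of a dictionary $\X\in\R^{d\times n}$. As the regularization parameter decreases, the coefficients move along a piecewise linear path from the nearest neighbor of $\y$ to the Delaunay simplex containing $\y$. We determine how many linear pieces this path can have. For fixed $d\ge2$ the worst case is $\Theta(n^{\lceil d/2\rceil})$, the order of the largest Delaunay triangulation of $n$ points. When the dictionary is a single simplex, the path can visit all but an exponentially small fraction of its faces. We also determine how much regularity of the dictionary rules this out. Suppose the squared distances between atoms agree within a factor $1+K/n$. If $K\le1$, atoms only enter the support and the worst case is exactly $n$ pieces. For every fixed $K>1$, the worst case is $2^{(1-1/K)n}$ up to a polynomial factor. In all of our examples $\X$ is in general position and $\y$ is interior to a Delaunay simplex.
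\end{abstract}

\section{Introduction}

Representing a data point by a few of its neighbors is a basic step in manifold learning \cite{RS}, dictionary learning \cite{KDS} and the construction of synthetic controls \cite{AL}. The neighbors need not be fixed in advance. They can be selected by a convex program that charges for the use of distant points.

Given a dictionary of atoms $\X=[\x_1,\dots,\x_n]\in\R^{d\times n}$, a point $\y\in\R^d$ and a parameter $\rho>0$, the \emph{locality regularized} coefficients are
\begin{equation}\label{eqn:R}
\w_\rho=\argmin_{\w\in\Delta^n}J_\rho(\w),\qquad
J_\rho(\w):=\frac12\Big\Vert\sum_{i=1}^n w_i(\x_i-\y)\Big\Vert^2+\rho\sum_{i=1}^n w_i\Vert\x_i-\y\Vert^2,\tag{R}
\end{equation}
where $\Delta^n$ is the probability simplex. Mueller, Murphy and Tasissa \cite{MMT} show that, for $\X$ in general position, $\w_\rho$ has at most $d+1$ nonzero entries. They also show that if $\y$ is interior to a Delaunay simplex, then \eqref{eqn:R} identifies that simplex for small $\rho$. The same program is the penalized synthetic control estimator of Abadie and L'Hour \cite{AL}, who established uniqueness, sparsity and a Delaunay property of its weights.

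For large $\rho$, all weight lies on the nearest neighbor of $\y$ (when that is unique). In between, the \emph{solution path} $\rho\mapsto\w_\rho$ is piecewise linear. One might therefore hope to find the Delaunay simplex, and to tune $\rho$ along the way, by following the path from the nearest neighbor, as homotopy methods do for the LASSO \cite{OPT,LARS}. The path is explored numerically in \cite[Section 4.2]{MMT}, where it is observed that an atom can enter the support and later leave it. We are not aware of any earlier analysis of the worst-case number of pieces for \eqref{eqn:R}.

This paper determines that number, both for arbitrary dictionaries and for dictionaries whose atoms are nearly equidistant. Every support is a Delaunay face, and we show that in the worst case the resulting bound on the number of pieces is essentially the only one.

\subsection{Summary of Contributions}

\begin{enumerate}[label=(\roman*)]
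\item For all $d\ge2$ and $n\ge d+1$, with $k=\lceil d/2\rceil$, the largest possible number of pieces lies between $(n/3k)^k$ and $4(2en/k)^k$ (Theorem \ref{thm:dimension}). The lower bound can be attained inside any prescribed interval of values of $\rho$.

\item For $n=d+1$ the largest possible number of pieces is $2^n-O(n2^{n/2})$ (Theorem \ref{thm:simplex}). Thus one path can use almost every subset of the atoms as a support.

\item Our main result is Theorem \ref{thm:shape}. Among dictionaries with
\begin{equation}\label{eqn:shape}
\max_{i\ne j}\Vert\x_i-\x_j\Vert^2\le\Big(1+\frac Kn\Big)\min_{i\ne j}\Vert\x_i-\x_j\Vert^2,
\end{equation}
the largest possible number of pieces is $n$ for $K\le1$, and is $2^{(1-1/K)n+O(K^2\log n)}$ for $1<K<n$. This gives both the threshold at which long paths appear and the exact exponent beyond it.
\end{enumerate}

\subsection{Paper Organization}
Section \ref{sec:background} reviews related work and the basic properties of the path. Section \ref{sec:analysis} contains the analysis: Sections \ref{sec:block}--\ref{sec:general} treat arbitrary dictionaries, and Section \ref{sec:shape} treats nearly equidistant ones. We conclude in Section \ref{sec:conclusion}.

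\subsection{Notation}
Matrices and vectors are set in boldface, $\one$ is the all-ones vector, and $\Vert\cdot\Vert$ is the Euclidean norm. Inequalities between vectors and the positive part $(\cdot)_+$ are taken entrywise. We write $\CH(\X)$ for the convex hull of the atoms and $\DT(\X)$ for their Delaunay triangulation, and we identify a face with the set of indices of its vertices. As in \cite{MMT}, $\X$ is in \emph{general position} if the atoms affinely span $\R^d$ and no $d+2$ of them lie on a sphere. We call $(\X,\y)$ \emph{admissible} if, in addition, $\y$ is interior to a $d$-simplex of $\DT(\X)$.

\section{Background}\label{sec:background}

\subsection{Solution Paths of Quadratic Programs}

Path following for parametric quadratic programs is classical; see \cite{SH} for a recent account. Exponentially long paths go back to the linear complementarity problems of Murty \cite{Murty} and Fathi \cite{Fathi}. G\"artner, Jaggi and Maria \cite{GJM} construct support vector machines on $n$ points whose paths have $\Theta(2^{n/2})$ pieces. Mairal and Yu \cite{MY} show that the worst case for the LASSO with $p$ variables is exactly $(3^p+1)/2$. In the other direction, conditions such as diagonal dominance of the inverse Gram matrix make the support of the LASSO monotone \cite{LARS,Duan}.

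These lower bounds do not apply to \eqref{eqn:R} as they stand. In \eqref{eqn:R} there is no freedom to design the linear term: it is $\rho$ times the diagonal of the Gram matrix that defines the quadratic term. Lemma \ref{lem:realize} removes this obstacle, and does so without wasting atoms or dimensions, which is what makes our bounds tight.

\subsection{Delaunay Triangulations}

The lifting $\x\mapsto(\x,\Vert\x\Vert^2)$ identifies the faces of $\DT(\X)$ with faces of a polytope in $\R^{d+1}$ \cite{ES}. We use the upper bound theorem \cite{McMullen}, \cite[Chapter 8]{Ziegler} in the following form. The number of proper faces of a $D$-dimensional polytope with $n$ vertices is at most
\begin{equation}\label{eqn:ubt}
\sum_{i=0}^D2^{D-i}h_i,\qquad\text{where } h_i=h_{D-i}=\binom{n-D-1+i}{i}\text{ for }i\le\lfloor D/2\rfloor.
\end{equation}

For fixed $d$, a Delaunay triangulation thus has $O(n^{\lceil d/2\rceil})$ faces. Amenta and Ziegler \cite{AZ} used \emph{deformed products} to build polytopes whose planar shadows and sections have the largest possible order of complexity. Shewchuk \cite{Shewchuk} showed that a line can meet $\Theta(n^{\lceil d/2\rceil})$ Delaunay simplices. These are the closest predecessors of Theorem \ref{thm:dimension}. In our terms, Shewchuk's result concerns a moving point $\y$ in the limit $\rho\to0$, whereas here $\y$ is fixed and only $\rho$ varies.

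The following facts are essentially known \cite{AL,MMT}. We include a proof for completeness.

\begin{lemma}\label{lem:basic}
Let $\X$ be in general position and $\y\in\R^d$. For $\rho>0$ the solution $\w_\rho$ is unique, and its support is a face of $\DT(\X)$. The values of $\rho$ with a given support form an interval, on which $\w_\rho$ is affine.
\end{lemma}

\begin{proof}
All minimizers have the same $\z=\X\w$, by strict convexity of the squared norm. Put $\mathbf{o}=\y-(\z-\y)/(2\rho)$. Then
\[
\partial_iJ_\rho(\w)=\rho\Vert\x_i-\mathbf{o}\Vert^2-\Vert\z-\y\Vert^2/(4\rho),
\]
so every minimizer is supported on the atoms nearest to $\mathbf{o}$. These atoms form a face of $\DT(\X)$ and are affinely independent, so $\z$ determines $\w$. For a fixed support, the optimality conditions are linear equations and inequalities in $\w$, $\rho$ and the multiplier. They are preserved by convex combinations, which gives the last claim.
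\end{proof}

\begin{definition}
The \textup{number of pieces} $P(\X,\y)$ is the number of supports whose interval has positive length. We write $N(n,d)$ for the maximum of $P(\X,\y)$ over $\X\in\R^{d\times n}$ in general position and $\y\in\R^d$. We write $M(n,K)$ for the maximum over all $d$ and all such pairs that satisfy \eqref{eqn:shape}.
\end{definition}

\section{Analysis of the Solution Path}\label{sec:analysis}

\subsection{Programs on Products of Simplices}\label{sec:block}

We first build long paths in a more flexible class of problems. Partition $\{1,\dots,n\}$ into $B$ blocks, let $l(i)$ be the block containing $i$, and let $Q$ be the set of $\w\ge\zero$ whose entries sum to one on each block.

\begin{definition}
Let $f$ be a convex quadratic function and let $F$ be a set of indices meeting every block. We call $F$ \textup{nondegenerate} for $f$ on $Q$ if the square linear system
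\begin{equation}\label{eqn:kkt}
\partial_if(\w)=\mu_{l(i)}\ \ (i\in F),\qquad w_i=0\ \ (i\notin F),\qquad\sum_{l(i)=l}w_i=1\ \ (1\le l\le B)
\end{equation}
has a unique solution $(\w,\mu_1,\dots,\mu_B)$, and this solution satisfies $w_i>0$ for $i\in F$ and $\partial_if(\w)>\mu_{l(i)}$ for $i\notin F$.
\end{definition}

In this case $\w$ is the unique minimizer of $f$ on $Q$. The system is nonsingular exactly when the Hessian of $f$ is positive definite on the vectors supported in $F$ with zero block sums. Nondegeneracy depends only on the restriction of $f$ to the affine hull of $Q$, up to an additive constant and a positive factor.

A nonsingular linear system whose solution satisfies some strict inequalities keeps both properties under small changes of the coefficients. We refer to this as \emph{continuity}, and only ever apply it to finitely many systems at once. In particular, a set that is nondegenerate for $J_\rho$ on $\Delta^n$ at some $\rho\ge0$ contributes a piece to the path, and still does so after a small perturbation of $\X$.

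\begin{definition}
A \textup{block program} with $m$ rows and cost $\cb$ is a family of functions on $Q$ of the form
\[
f_t(\w)=\tfrac12\Vert\Z\w-t\bb\Vert^2+\langle\cb,\w\rangle,\qquad t\in\R,
\]
with $\Z\in\R^{m\times n}$. It \textup{sweeps} the distinct sets $F_1,\dots,F_N$ if there are times $t_1<\dots<t_N$ such that $F_j$ is nondegenerate for $f_{t_j}$. A vector $\gb$ is a \textup{readout} for the sweep if every $t_j$ is an isolated zero of
\[
T(t)=t-\langle\gb,\w(t)\rangle,
\]
where $\w(t)$ denotes the minimizer of $f_t$ for $t$ near $t_j$.
\end{definition}

Near $t_j$ the minimizer is affine in $t$, so $T$ is affine there with nonzero slope. A large multiple of $T$ can therefore drive a second program through its entire sweep while the first program keeps the support $F_j$. The next lemma, a quadratic analogue of the deformed product \cite{AZ}, makes this precise.

\begin{lemma}\label{lem:product}
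Suppose that $f$ has $m$ rows and sweeps $F_1,\dots,F_N$ on $Q$ with a readout, and that $f'$ has $m'$ rows and sweeps $F'_1,\dots,F'_{N'}$ on $Q'$. Then a block program on $Q\times Q'$ with $m+m'$ rows sweeps all $NN'$ sets $F_j\sqcup F_i'$, in an order in which $j$ is nondecreasing. Its cost is zero if both given costs are zero.
\end{lemma}

\begin{proof}
Choose disjoint open intervals $U_j\ni t_j$ on which $F_j$ is nondegenerate. Choose $A>0$ so large that for all $i,j$ there is $t_{ji}\in U_j$ with $A\,T(t_{ji})=t_i'$. For $\varepsilon>0$ consider
\[
f_t(\w)+\varepsilon f'_\tau(\w'),\qquad\tau=A(t-\langle\gb,\w\rangle).
\]
This is a block program with $m+m'$ rows and cost $(\cb,\varepsilon\cb')$. Its gradients in $\w$ and $\w'$ are
\[
\nabla f_t(\w)+\varepsilon A\langle\bb',\Z'\w'-\tau\bb'\rangle\gb
\qquad\text{and}\qquad\varepsilon\nabla f'_\tau(\w').
\]
Write the system \eqref{eqn:kkt} and its inequalities for $F_j\sqcup F_i'$ at time $t_{ji}$, and divide the second gradient and its multipliers by $\varepsilon$. The coefficients are then continuous at $\varepsilon=0$. There the system is block triangular: it consists of the system for $F_j$ at time $t_{ji}$, followed by the system for $F'_i$ at time $\tau=t'_i$. It is therefore nonsingular, and its inequalities are strict. By continuity, every sufficiently small $\varepsilon>0$ works.
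\end{proof}

We use two kinds of factors. The first has only one row.

\begin{lemma}\label{lem:chain}
For every $p\ge1$, a program with one block of size $p$ and one row sweeps $2p-1$ sets with a readout.
\end{lemma}

\begin{proof}
Put $s=\sum_{i=1}^piw_i$ and $f_t(\w)=\frac12(s-t)^2+\frac12\sum_ii^2w_i$. Then
\[
\partial_if_t(\w)=\tfrac12\big(i-(t-s)\big)^2-\tfrac12(t-s)^2.
\]
For $|t-2j|<\frac12$ the set $\{j\}$ is nondegenerate, with $s=j$. For $|t-2j-1|<\frac12$ and $j<p$ the set $\{j,j+1\}$ is nondegenerate, with $s=t-j-\frac12$. On these intervals $T=t-2s$ equals $t-2j$ and $2j+1-t$, respectively. So the times $2,3,\dots,2p$ give a sweep with a readout.
\end{proof}

The second factor visits every face of a simplex. In the inductive step a new variable makes the old path run backwards, an idea used for the LASSO in \cite{MY}.

\begin{lemma}\label{lem:pyramid}
For every $a\ge1$, a program with one block of size $a$, with $a-1$ rows and zero cost, sweeps all $2^a-1$ nonempty sets with a readout. The full set is the $a$-th set in the sweep.
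\end{lemma}

\begin{proof}
For $a=1$ take $f_t=0$, $t_1=0$ and $\gb=\zero$. Suppose the claim holds for $a$, with sweep $F_1,\dots,F_N$. For $\gamma\ne0$, replacing $(\bb,\gb,t_j)$ by $(\bb/\gamma,\gamma\gb,\gamma t_j)$ rescales time, and it reverses the sweep if $\gamma<0$. We may thus assume $|t_j|<1$. Let $(\w^j,\mu^j)$ solve \eqref{eqn:kkt} at $t_j$, and put $\rb^j=\Z\w^j-t_j\bb$.

Add an index $*$ with weight $\omega$ to the block, and for large $\Lambda$ define
\[
\hat f_t(\w,\omega)=\tfrac12\Vert\Z\w-(t-3\omega)\bb\Vert^2+\tfrac\Lambda2(\omega+1-t)^2,
\qquad\hat T=t-3\omega-\langle\gb,\w\rangle.
\]
The constant $1$ is the sum of the weights, so this is a block program with $a$ rows and zero cost. Its Hessian vanishes on a zero-sum direction only if the $\omega$-component is zero and the $\w$-component lies in $\ker\Z$. Hence \eqref{eqn:kkt} is nonsingular for each of the sets below.

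\emph{The set $F_j$.} Take $t=t_j$ and the point $(\w^j,0)$. The old partial derivatives are unchanged, and $\partial_\omega\hat f=3\langle\bb,\rb^j\rangle+\Lambda(1-t_j)>\mu^j$ for large $\Lambda$. So $F_j$ is nondegenerate, and $\hat T=T$ near $t_j$.

\emph{The set $F_j\cup\{*\}$.} For $\omega\in(0,1)$, take $t=3\omega+(1-\omega)t_j$ and the point $((1-\omega)\w^j,\omega)$. The first residual is $(1-\omega)\rb^j$, so the old partial derivatives are multiplied by $1-\omega$. The one remaining condition is $\partial_\omega\hat f=(1-\omega)\mu^j$, that is,
\begin{equation}\label{eqn:omega}
1-t_j-(2-t_j)\omega=\Lambda^{-1}(1-\omega)\big(\mu^j-3\langle\bb,\rb^j\rangle\big).
\end{equation}
For large $\Lambda$ this has a unique solution. As $\Lambda\to\infty$, the solution tends to $\omega_j=(1-t_j)/(2-t_j)\in(0,1)$ and the corresponding time tends to $1+\omega_j$. At this time $\hat T=(1-\omega)T(t_j)=0$.

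At nearby times, the new minimizer $(\w,\omega)$ is such that $\w/(1-\omega)$ minimizes $f_\tau$, where $\tau=(t-3\omega)/(1-\omega)$ is near $t_j$. Thus $\hat T=(1-\omega)T(\tau)$. A zero of $\hat T$ forces $\tau=t_j$, and then \eqref{eqn:omega} determines $\omega$ and $t$. So the zero is isolated.

\emph{The set $\{*\}$.} Take $t=3$ and the point $(\zero,1)$. The old partial derivatives vanish and $\partial_\omega\hat f=-\Lambda$. So $\{*\}$ is nondegenerate, and $\hat T=t-3$ nearby.

Since $\omega_j$ decreases with $j$, the new sweep is
\[
F_1,\dots,F_N,\quad F_N\cup\{*\},\dots,F_1\cup\{*\},\quad\{*\}.
\]
After reversing time, the full set $F_a\cup\{*\}$ is in position $a+1$.
\end{proof}

\subsection{From Block Programs to Dictionaries}

We now turn each block into a small cluster of atoms around a vertex of a regular simplex centered at $\y$. The reconstruction error then enforces the block constraints, and small radial displacements of the atoms supply the cost.

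\begin{lemma}\label{lem:realize}
Suppose that a block program with $n$ variables, $B\ge2$ blocks and $m$ rows sweeps $F_1,\dots,F_N$. Let $d=B-1+m$ and $\y=\zero\in\R^d$.
\begin{enumerate}[label=(\alph*)]
\item For every nonempty open interval $U\subset(0,\infty)$ there is $\X\in\R^{d\times n}$ such that each $F_j$ is nondegenerate for $J_{\rho_j}$ at some $\rho_j\in U$.
\item If the cost is zero, then for every $j_0$ there is $\X\in\R^{d\times n}$ such that each $F_j$ with $j\ge j_0$ is nondegenerate for $J_{\rho_j}$ at $\rho_j=t_j-t_{j_0}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first find a function $\phi_\rho(\w)=\frac12\Vert\tilde\Z\w\Vert^2+\rho\langle\tilde\cb,\w\rangle$ for which $F_j$ is nondegenerate on $Q$ at $\rho_j$. Substitute $t=\alpha\rho+t_*$ and put $\tilde\Z=\Z-(t_*/B)\bb\one^T$. On the affine hull of $Q$,
\[
\tfrac12\Vert\Z\w-t\bb\Vert^2=\tfrac12\Vert\tilde\Z\w\Vert^2-\alpha\rho\langle\bb,\tilde\Z\w\rangle+\text{const}.
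\]
For (b), take $\alpha=1$, $t_*=t_{j_0}$ and $\tilde\cb=-\tilde\Z^T\bb$. For (a), fix $\bar\rho\in U$ and take $t_*=-\alpha\bar\rho$ and $\tilde\cb=\cb/\bar\rho-\alpha\tilde\Z^T\bb$. At $\rho_j=\bar\rho+t_j/\alpha$ we then have
\[
\phi_{\rho_j}(\w)=f_{t_j}(\w)+\frac{t_j}{\alpha\bar\rho}\langle\cb,\w\rangle+\text{const}.
\]
By continuity, a sufficiently large $\alpha$ works, and we fix it.

Let $\ub_1,\dots,\ub_B\in\R^{B-1}$ be unit vectors forming a regular simplex centered at the origin, and let $\tilde\z_i$ be the columns of $\tilde\Z$. For small $\delta>0$ define
\[
\x_i=(r_i\ub_{l(i)},\ \delta\tilde\z_i),\qquad r_i=\sqrt{1+\delta^2(\tilde c_i/B-\Vert\tilde\z_i\Vert^2)},
\]
so that $\Vert\x_i\Vert^2=1+\delta^2\tilde c_i/B$. For $\vb=B\w$ with $\sum_iw_i=1$,
\[
\frac{B^2}{\delta^2}J_\rho(\w)=\frac1{2\delta^2}\Big\Vert\sum_ir_iv_i\ub_{l(i)}\Big\Vert^2+\phi_\rho(\vb)+\text{const}.
\]
With an extra unknown $\qb\in\R^{B-1}$, the system \eqref{eqn:kkt} for $J_\rho$ on $\Delta^n$ and a set $F$ is equivalent to
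\begin{gather*}
\partial_i\phi_\rho(\vb)=\mu-r_i\langle\ub_{l(i)},\qb\rangle\ \ (i\in F),\qquad v_i=0\ \ (i\notin F),\\
\sum_ir_iv_i\ub_{l(i)}=\delta^2\qb,\qquad\sum_iv_i=B.
\end{gather*}
The accompanying inequalities are $v_i>0$ for $i\in F$ and $\partial_i\phi_\rho(\vb)>\mu-r_i\langle\ub_{l(i)},\qb\rangle$ for $i\notin F$.

All coefficients are continuous at $\delta=0$, where $r_i=1$. There the last two equations say that every block sum of $\vb$ is one. Moreover, $(\mu,\qb)\mapsto(\mu-\langle\ub_l,\qb\rangle)_{l\le B}$ is a linear bijection onto $\R^B$. So at $\delta=0$ we have exactly the system and inequalities for $\phi_\rho$ on $Q$. The lemma follows by continuity.
\end{proof}

The following observation will place $\y$ inside the simplex.

\begin{lemma}\label{lem:interior}
If $n=d+1$ and the full set is nondegenerate for $J_0$, then $(\X,\y)$ is admissible.
\end{lemma}

\begin{proof}
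The Hessian condition says that the atoms are affinely independent. At the minimizer, the numbers $\langle\x_i-\y,\X\w-\y\rangle$ are all equal. So $\X\w-\y$ is orthogonal to every $\x_i-\x_j$, and hence is zero. All entries of $\w$ are positive, so $\y$ is interior to the simplex.
\end{proof}

\subsection{Arbitrary Dictionaries}\label{sec:general}

\begin{theorem}\label{thm:dimension}
Let $d\ge2$, $n\ge d+1$ and $k=\lceil d/2\rceil$. Then
\[
\Big(\frac n{3k}\Big)^k\le\Big(2\Big\lfloor\frac{n-2}k\Big\rfloor-1\Big)^k\le N(n,d)\le4\Big(\frac{2en}k\Big)^k.
\]
For every nonempty open interval $U\subset(0,\infty)$, the lower bound is attained by an admissible pair using only pieces that meet $U$.
\end{theorem}

\begin{proof}
Let $p=\lfloor(n-2)/k\rfloor\ge1$. The first inequality follows from $n\le k(p+2)\le3k(2p-1)$.

Start from the program of Lemma \ref{lem:chain} and apply Lemma \ref{lem:product} $k-1$ times, each time with a new copy of that program as the first factor. The result has $k$ blocks and $k$ rows, and sweeps $(2p-1)^k$ sets. If $d$ is even, apply Lemma \ref{lem:product} once more with the case $a=1$ of Lemma \ref{lem:pyramid} as the first factor. This adds one variable, one block and no row. In both cases $B\ge2$ and $B-1+m=d$. Lemma \ref{lem:realize}(a) gives at most $kp+1\le n-1$ atoms in $\R^d$ for which, with $\y=\zero$, all these sets are nondegenerate at parameters $\rho_j\in U$.

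At the minimizer for $\rho_j$, an additional atom $\x$ has partial derivative $\langle\x,\X\w\rangle+\rho_j\Vert\x\Vert^2$. So atoms of large norm can be added without affecting nondegeneracy. Add such atoms until there are $n-1\ge d$ in all, and perturb them so that they linearly span $\R^d$ and have nonzero sum. Let the last atom be a large negative multiple of this sum. Then $\zero$ is a strictly positive combination of a spanning set, so it is interior to $\CH(\X)$. A final small generic perturbation makes $(\X,\zero)$ admissible.

For the upper bound, note that $n\ge2k$. If $n=d+1$, there are fewer than $2^{2k+1}$ supports, which suffices. Otherwise, Lemma \ref{lem:basic} and \eqref{eqn:ubt} with $D=d+1\le2k+1$ give
\[
P(\X,\y)\le2^{D+1}\sum_{i=0}^k\binom ni2^{-i}
\le2^{2k+2}\Big(\frac n{2k}\Big)^k\Big(1+\frac kn\Big)^n\le4\Big(\frac{2en}k\Big)^k.\qedhere
\]
\end{proof}

\begin{remark}
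For fixed $d$, the Delaunay simplex containing $\y$ can be found in $O(n)$ time, because it is given by a linear program in $d+1$ variables \cite{MMT,Megiddo}. By Theorem \ref{thm:dimension}, any method that traces the path exactly needs $\Omega(n^2)$ steps in the worst case already for $d=3$.
\end{remark}

For a single simplex, counting faces gives the right answer including the leading constant.

\begin{theorem}\label{thm:simplex}
Let $n=d+1\ge2$, $a=\lceil n/2\rceil$ and $a'=\lfloor n/2\rfloor$. Then
\[
(2^a-a-1)(2^{a'}-1)\le N(n,d)\le2^n-1,
\]
and the lower bound is attained by an admissible pair. In particular, $N(n,n-1)=2^n-O(n2^{n/2})$.
\end{theorem}

\begin{proof}
The upper bound counts the nonempty sets. For the lower bound, apply Lemma \ref{lem:product} to the programs of Lemma \ref{lem:pyramid} of sizes $a$ and $a'$. The product has two blocks, $n-2$ rows and zero cost. In the first factor, $2^a-1-a$ sets come after the full set. So in the product at least $(2^a-a-1)(2^{a'}-1)$ sets come after the full set. Apply Lemma \ref{lem:realize}(b) with $F_{j_0}$ the full set. We obtain $n$ atoms in $\R^{n-1}$ for which all later sets are nondegenerate at positive parameters. The pair is admissible by Lemma \ref{lem:interior}.
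\end{proof}

\subsection{Nearly Equidistant Dictionaries}\label{sec:shape}

The dictionaries above contain tight clusters, and one may ask whether long paths require such poor geometry. We first construct long paths on nearly regular simplices, and then show that the construction is optimal up to a polynomial factor.

\subsubsection{The Construction}

We start from a triangular complementarity problem that visits every basis, as in \cite{Murty}, and rescale it into a nearly orthonormal system of atoms.

\begin{lemma}\label{lem:tent}
Let $2\le m<n$. There are admissible pairs with $n$ atoms in $\R^{n-1}$ and $P(\X,\y)\ge2^{n-m}$ for which the ratio of the largest to the smallest squared distance between atoms is arbitrarily close to $m/(m-1)$.
\end{lemma}

\begin{proof}
Let $p=n-m$. Define affine functions $\tau_1,\dots,\tau_p$ of $\rho$ and $\hat\vb\in\R^p$ by
\[
\tau_1=1-\rho,\qquad\tau_{j+1}=4\hat v_j-2\tau_j-1.
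\]
Write $(\hat v_j-\tau_j)_{j\le p}=\Lb\hat\vb+\qb+\rho\qb'$, where $\Lb$ is lower triangular with unit diagonal. If we set $\hat v_j=(\tau_j)_+$ successively, then $\tau_{j+1}=2|\tau_j|-1$.

The map $\tau\mapsto2|\tau|-1$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$. Hence every pattern of strict signs of $(\tau_1,\dots,\tau_p)$ occurs for some $\rho\in(0,2)$. At $\rho=0$, all $\tau_j$ equal $1$. So for every $S\subset\{1,\dots,p\}$ there is $\rho_S\ge0$, which is zero for the full set, at which the conditions
\begin{equation}\label{eqn:lcp}
\begin{aligned}
\hat v_j>0,\quad(\Lb\hat\vb+\qb+\rho_S\qb')_j=0\qquad&(j\in S),\\
\hat v_j=0,\quad(\Lb\hat\vb+\qb+\rho_S\qb')_j>0\qquad&(j\notin S)
\end{aligned}
\end{equation}
have a solution. The equations are triangular and nonsingular. By continuity, \eqref{eqn:lcp} has a nearby solution when $\Lb$ is replaced by a nearby matrix.

For small $\gamma,\delta>0$, let $\Gam=\diag(\gamma,\dots,\gamma^p)$, let $\Gb_0$ be the symmetric matrix with entries $\gamma^{i-j}L_{ij}$ for $i\ge j$, and put
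\[
\Gb=\Gb_0+\delta\diag\big(\Gam(\qb'-2\qb)\big).
\]
As $\gamma,\delta\to0$ we have both $\Gb\to\Ib$ and $\Gam^{-1}\Gb\Gam\to\Lb$. Let $\ab_1,\dots,\ab_p$ be the columns of $\Gb^{1/2}$, and let $\ub_1,\dots,\ub_m\in\R^{m-1}$ be unit vectors forming a regular simplex centered at the origin. In $\R^{m-1}\times\R^p$ take the affinely independent atoms $(\ub_l,\zero)$ and $(\zero,\ab_j)$, and the point
\[
\y=(\zero,\,-\delta\Gb^{-1/2}\Gam\qb).
\]
The squared distances among the first $m$ atoms equal $2m/(m-1)$, and all the others tend to $2$.

Give the two kinds of atoms weights $w_l$ and $v_j$ with total one. Since $G_{jj}-1+2\delta(\Gam\qb)_j=\delta(\Gam\qb')_j$, expanding the objective gives
\[
J_\rho=\tfrac12\Big\Vert\sum_lw_l\ub_l\Big\Vert^2+\tfrac12\vb^T\Gb\vb+\delta\langle\Gam(\qb+\rho\qb'),\vb\rangle+\text{const}.
\]
Let $\hat\vb$ solve \eqref{eqn:lcp} with $\Gam^{-1}\Gb\Gam$ in place of $\Lb$. Put $\vb=\delta\Gam\hat\vb$ and $w_l=(1-\sum_jv_j)/m$, which is positive for small $\delta$. At this point the derivatives of the last display in the $w_l$ vanish, and its gradient in $\vb$ at $\rho=\rho_S$ is
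\[
\delta\Gam\big(\Gam^{-1}\Gb\Gam\hat\vb+\qb+\rho_S\qb'\big).
\]
Thus the first $m$ atoms together with $S$ form a nondegenerate set for $J_{\rho_S}$. This gives $2^p$ pieces, and Lemma \ref{lem:interior} gives admissibility.
\end{proof}

\subsubsection{A Matching Upper Bound}

In Lemma \ref{lem:tent}, $m$ atoms stay in the support while the others switch on and off. We show that something similar is unavoidable. Under \eqref{eqn:shape}, all but a few supports contain a member of a short list of sets of size about $n/K$.

Put $\varepsilon=K/n$. Scaling $\X$ and $\y$ together does not change $\w_\rho$, so we may write $\Vert\x_i-\x_j\Vert^2=1+E_{ij}$ for $i\ne j$. Here $\Eb$ is symmetric, has zero diagonal, and has entries in $[0,\varepsilon]$. Let $\beta_i=\Vert\x_i-\y\Vert^2$. On $\Delta^n$ we have
\[
\Vert\X\w-\y\Vert^2=\langle\bbeta,\w\rangle-\tfrac12\sum_{i,j}w_iw_j\Vert\x_i-\x_j\Vert^2,
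\]
and therefore
\[
2J_\rho(\w)=\tfrac12\w^T(\Ib-\Eb)\w+(1+2\rho)\langle\bbeta,\w\rangle-\tfrac12.
\]
The optimality conditions now say that $\vb=\w_\rho/(1+2\rho)$ satisfies, for some $\kappa\in\R$,
\begin{equation}\label{eqn:fixed}
\vb=\sv_+,\qquad\text{where }\ \sv:=\Eb\vb+\kappa\one-\bbeta.
\end{equation}
We call any solution $(\vb,\kappa)$ of \eqref{eqn:fixed} a \emph{fixed point}, whether or not it lies on the path. We begin with a form of the classical comparison principle for complementarity problems with nonpositive off-diagonal entries \cite{CPS}.

\begin{lemma}\label{lem:compare}
Let $(\vb,\kappa)$ and $(\vb',\kappa')$ be fixed points, and suppose that $F=\supp\vb$ satisfies $(|F|-1)\varepsilon<1$. Then
\[
v_i-v_i'\le\frac{(\kappa-\kappa')_+}{1-(|F|-1)\varepsilon}\qquad\text{for all }i.
\]
In particular, the fixed points whose supports satisfy this size condition are totally ordered entrywise, and their supports are nested.
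\end{lemma}

\begin{proof}
Suppose that $u=\max_j(v_j-v_j')$ is positive and is attained at $i$. Then $i\in F$, so $v_i=s_i$, while $v_i'\ge s_i'$. Only indices in $F$ can have $v_j>v'_j$, and $E_{ii}=0$. Hence $u\le s_i-s_i'\le(|F|-1)\varepsilon u+\kappa-\kappa'$.
\end{proof}

For the next three lemmas assume $1<K<n$, and put
\[
h=\lceil1/\varepsilon\rceil-1,\qquad\theta=\varepsilon/n.
\]
Then $1\le h<n$ and $h\varepsilon<1$. If $|F|\le h$, the denominator in Lemma \ref{lem:compare} exceeds $\varepsilon$. We compare every fixed point with a single reference point, the last one with small support.

\begin{lemma}\label{lem:reference}
There is a fixed point $(\vb^\circ,\kappa^\circ)$ with $|\supp\vb^\circ|\le h$ for which $H=\{i:s_i^\circ\ge0\}$ has more than $h$ elements.
\end{lemma}

\begin{proof}
Consider the fixed points with $\kappa\ge\min_i\beta_i$ and support of size at most $h$. They form a closed set containing $(\zero,\min_i\beta_i)$. They have $\kappa\le\max_i\beta_i$, since otherwise the support is full. Their vectors $\vb$ are bounded, by Lemma \ref{lem:compare} applied with $(\vb',\kappa')=(\zero,\min_i\beta_i)$. Choose one of them with $\kappa^\circ$ maximal.

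Suppose that $|H|\le h$. Hold the coordinates outside $H$ at zero. On the coordinates in $H$, the map $\vb\mapsto(\Eb\vb+\kappa\one-\bbeta)_+$ is a contraction in the maximum norm, since $h\varepsilon<1$. Its fixed point is continuous in $\kappa$ and equals $\vb^\circ$ at $\kappa^\circ$. For $\kappa$ slightly above $\kappa^\circ$ we still have $s_i<0$ outside $H$, so this point solves \eqref{eqn:fixed}. That contradicts the maximality of $\kappa^\circ$.
\end{proof}

Call a fixed point $(\vb,\kappa)$ \emph{large} if its support is not contained in $\supp\vb^\circ$. For such a point put
\[
\bet=\vb-\vb^\circ,\qquad\lambda=\kappa-\kappa^\circ,\qquad W=\sum_i(\eta_i)_+>0,\qquad R=\max(W,|\lambda|).
\]
The scale $R$ can be arbitrarily small. The next lemma shows that many weights are nevertheless substantial relative to $R$.

\begin{lemma}\label{lem:spread}
Every large fixed point satisfies $\Vert\bet\Vert_\infty\le R$, and has $v_i\ge\theta R$ for at least $h$ indices $i$.
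\end{lemma}

\begin{proof}
Since $\sv-\sv^\circ=\Eb\bet+\lambda\one$, we have
\begin{equation}\label{eqn:increment}
\eta_i\le(s_i-s_i^\circ)_+\le(\varepsilon W+\lambda)_+\qquad\text{for all }i.
\end{equation}
Some $\eta_i$ is positive, so $\lambda>-\varepsilon W$. Lemma \ref{lem:compare} then gives $-\eta_i\le(-\lambda)_+/\varepsilon<W$. Thus $\Vert\bet\Vert_\infty\le W\le R$.

Suppose that $\lambda\ge\theta R$. Then $\bet\ge\zero$ by Lemma \ref{lem:compare}, and every $i\in H$ has $v_i\ge s_i\ge s_i^\circ+\lambda\ge\theta R$.

Suppose instead that $\lambda<\theta R$. Then $|\lambda|<R$, so $R=W$, and \eqref{eqn:increment} gives $\eta_i\le(\varepsilon+\theta)R$ for all $i$. If at most $h-1$ indices had $\eta_i\ge\theta R$, we would get
\[
R=W\le(h-1)\varepsilon R+n\theta R=h\varepsilon R<R.
\]
So at least $h$ indices have $v_i\ge\eta_i\ge\theta R$.
\end{proof}

It remains to show that a few sets of $h$ indices serve for all large fixed points. We split $\Eb$ into a part of low rank and a part of small norm, as in weak regularity arguments \cite{FK}.

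\begin{lemma}\label{lem:cover}
There is a family of at most $(41n^3)^{4K^2+2}$ sets of size $h$ such that the support of every large fixed point contains a member of the family.
\end{lemma}

\begin{proof}
For a large fixed point put
\[
\bxi=(\sv-\sv^\circ)/R=(\Eb\bet+\lambda\one)/R.
\]
By Lemma \ref{lem:spread}, $\Vert\bxi\Vert_\infty\le K+1$. Let $\ab$ be the vector $\sv^\circ/R$ with each entry clipped to $[-K-2,K+2]$. If an entry is not clipped, then $a_i+\xi_i=s_i/R$. If it is clipped, then $s_i^\circ$, $s_i$, $a_i$ and $a_i+\xi_i$ all have the same sign, and $|a_i+\xi_i|\ge1$. Consequently
\begin{equation}\label{eqn:signs}
v_i\ge\theta R\ \Rightarrow\ a_i+\xi_i\ge\theta,\qquad\qquad a_i+\xi_i>0\ \Rightarrow\ v_i>0,
\end{equation}
and
\[
\bet/R=\Phi(\ab,\bxi):=(\ab+\bxi)_+-\ab_+.
\]
The map $\Phi$ acts entrywise and is $1$-Lipschitz in each of its two arguments.

The Frobenius norm of $\Eb$ is at most $n\varepsilon=K$. Write $\Eb=\Eb_1+\Eb_2$, where $\Eb_1$ is the spectral part belonging to the eigenvalues of absolute value greater than $\frac12$. Then $\Eb_1$ has rank at most $4K^2$ and operator norm at most $K$, and $\Eb_2$ has operator norm at most $\frac12$. We have
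\[
\bxi=\Eb_2\Phi(\ab,\bxi)+\pb,\qquad\pb:=(\Eb_1\bet+\lambda\one)/R.
\]
For two large fixed points it follows that
\[
\Vert\bxi-\bxi'\Vert\le\tfrac12\Vert\ab-\ab'\Vert+\tfrac12\Vert\bxi-\bxi'\Vert+\Vert\pb-\pb'\Vert,
\]
and hence
\begin{equation}\label{eqn:close}
\Vert(\ab+\bxi)-(\ab'+\bxi')\Vert\le2\Vert\ab-\ab'\Vert+2\Vert\pb-\pb'\Vert.
\end{equation}

We now partition the possible values of $\ab$ and of $\pb$ into parts of diameter at most $\theta/5$, recalling that $\theta=K/n^2$. The vector $\ab$ depends only on $R$. Each of its entries is monotone in $R$ and ranges in an interval of length $K+2$. So $\ab$ lies on a curve of length at most $n(K+2)$, and $1+5n(K+2)/\theta\le16n^3$ parts suffice. The vector $\pb$ lies in a fixed subspace of dimension at most $4K^2+1$, and $\Vert\pb\Vert\le(K+1)\sqrt n$. By the usual volume bound for covering a ball, the number of parts needed is at most
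\[
\big(1+20(K+1)\sqrt n/\theta\big)^{4K^2+1}\le(41n^3)^{4K^2+1}.
\]

Classify the large fixed points by the parts containing $\ab$ and $\pb$. In each class choose one fixed point and, by Lemma \ref{lem:spread}, a set $C$ of $h$ indices on which its entries are at least $\theta R$. Within the class, the right side of \eqref{eqn:close} is at most $4\theta/5$. By \eqref{eqn:signs}, the support of every fixed point in the class contains $C$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:shape}
Let $n\ge2$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le K\le1$, then under \eqref{eqn:shape} the support of $\w_\rho$ can only shrink as $\rho$ increases, and $M(n,K)=n$.
\item If $1<K<n$, then
\[
\tfrac14\,2^{(1-1/K)n}\le M(n,K)\le n+2\,(41n^3)^{4K^2+2}\,2^{(1-1/K)n}.
\]
\end{enumerate}
The lower bounds are attained by admissible pairs. In particular, for every fixed $K>0$,
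\[
\lim_{n\to\infty}\frac{\log_2M(n,K)}n=\Big(1-\frac1K\Big)_+.
\]
\end{theorem}

\begin{proof}
(a) Here $(n-1)\varepsilon<1$. By Lemma \ref{lem:compare}, the vectors $\w_\rho/(1+2\rho)$ are totally ordered. Their entries sum to $1/(1+2\rho)$, so they decrease with $\rho$. Hence the supports shrink, and there are at most $n$ of them.

For equality, take a regular simplex and an interior point $\y$ for which the $\beta_i$ are distinct. Then $\Eb=\zero$ and the support is $\{i:\beta_i<\kappa\}$, where $\sum_i(\kappa-\beta_i)_+=1/(1+2\rho)$. The support is full at $\rho=0$, and $\kappa$ decreases continuously to $\min_i\beta_i$ as $\rho\to\infty$. This gives $n$ pieces.

(b) Let $m=\lfloor n/K\rfloor+2$, so that $m/(m-1)<1+K/n$ and $n-m\ge(1-1/K)n-2$. If $m<n$, the lower bound follows from Lemma \ref{lem:tent}. Otherwise the claimed bound is at most $1$, and the example in (a) suffices.

For the upper bound, the nonempty supports contained in $\supp\vb^\circ$ are nested by Lemma \ref{lem:compare}, so there are at most $h<n$ of them. Every other support contains one of the sets of Lemma \ref{lem:cover}. Each of those sets has $2^{n-h}$ supersets, and $h\ge n/K-1$.
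\end{proof}

\begin{remark}
The examples in Theorem \ref{thm:shape}(b) are well conditioned. In the limit $\gamma,\delta\to0$ of Lemma \ref{lem:tent}, the form $\Ib-\Eb$ restricted to $\one^\perp$ has its eigenvalues among $m/(m-1)$, $1$ and $m/n$. The ratio of the extreme eigenvalues is $n/(m-1)<K$. So the simplex can be taken to be the image of a regular simplex under a linear map of condition number less than $\sqrt K$. The conditioning of the Delaunay simplex governs the stability estimate of \cite[Theorem 3]{MMT}, but no bound greater than one on this condition number prevents exponentially many pieces.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We determined the worst-case complexity of the solution path of \eqref{eqn:R}. In every fixed dimension $d\ge2$ it has the order of the largest Delaunay triangulation, and on a single simplex it is asymptotic to the number of faces. The simple picture in which the support grows from the nearest neighbor to the Delaunay simplex is guaranteed when squared distances between atoms agree within a factor $1+1/n$. For any fixed $K>1$, the factor $1+K/n$ already allows exponentially many pieces, with exponent exactly $1-1/K$.

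Two questions remain. For fixed $d$ and large $n$, the bounds in Theorem \ref{thm:dimension} differ by a factor of about $4e^{\lceil d/2\rceil}$, and we do not know the leading constant. Also, our examples persist under small perturbations, but they use widely separated scales, and we have not estimated how small the perturbations must be. They therefore give no lower bound for random dictionaries or for methods that follow the path only approximately.

\end{document}
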